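# The Critical Noise of Linear Codes on the Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the entropic scheme of Mora and Rivoire, which attributes decoding errors to exponentially many competing codewords, can give the maximum-likelihood error exponent on the binary erasure channel. For every sequence of binary linear codes with linear minimum distance and threshold $p_c\in(0,1)$, we prove that the scheme is exact just below $p_c$ and fails at every noise level below $p_c/(2-p_c)$. Random linear codes attain this bound, and nonlinear codes can violate it.

## I. Introduction

A good code fails rarely, and the way it fails depends on the level of the noise. Let $\mathcal C_N$ be a nonzero binary linear code of length $N$ and minimum distance $d$, used on the *binary erasure channel* (BEC) with erasure probability $p\in(0,1)$. If $\xi$ is the set of erased positions, the received word is compatible with $2^{S(\xi)}$ codewords, where the *entropy* $S(\xi)$ is the dimension of the subcode supported in $\xi$. We write $P_j(p)=\mathbb P_p[S\ge j]$. Up to a factor 2, $P_1$ is the error probability of maximum-likelihood decoding, and $P_j$ that of the best decoder allowed a list of $2^{j-1}$ codewords.

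Let $\theta$ solve $P_1(\theta)=1/2$. A sequence of codes has *threshold* $p_c$ if $\theta\to p_c$, and we always assume $0<p_c<1$. It has *linear distance* if $\delta=\liminf d/N>0$. Its *error exponent* $E(p)$ is the exponential rate of decay of $P_1$.

Mora and Rivoire [7, 8] proposed to obtain $E$ from the large deviations of $S$. Their *entropic* scheme retains the errors that involve exponentially many codewords, and yields an exponent $E_{\rm ent}\ge E$. Their *energetic* scheme accounts for isolated codewords. With the heuristic cavity method, they found for low-density parity-check (LDPC) codes and random linear codes that the entropic scheme prevails between a *critical noise* $p_e$ and $p_c$. They suggested that such a critical noise is a generic feature of block codes.

In this note we determine how far the range of the entropic scheme can extend, whatever the structure of the linear code. Set
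$$p_*=\frac{p_c}{2-p_c}.\tag{1}$$
For every sequence of binary linear codes with linear distance and threshold $p_c$, we prove that
$$0<E(p)\le\left[1-\left(\frac{(2-p_c)(p_*-p)}{2(p_c-p)}\right)^{2}\right]E_{\rm ent}(p)\qquad\text{if }p<p_*,\tag{2}$$
$$E(p)=E_{\rm ent}(p)\qquad\text{if }\ \frac{p_c-\delta}{1-\delta}<p<p_c.\tag{3}$$
Both regimes therefore occur for every such sequence. Below $p_*$ a list of two codewords already improves the exponent, so that a failure almost always leaves exactly two candidates.

The bound $p_*$ is attained by random linear codes, and every value in $[p_*,p_c)$ is the critical noise of some sequence. We also construct linear codes for which the transition is not unique, and nonlinear codes that remain entropic down to any prescribed positive noise level.

Critical rates are classical for random and for optimal codes [2, 5, 11], and list-decoding exponents on the BEC are known for random ensembles (see [3] and its references). For an arbitrary linear code, Tillich and Zémor [12] and Didier [4] bounded the error probability from above. The closest results known to us [9, 10, 13] show that, when the distance is large, unique decoding has nearly the same *threshold* as list or bit decoding. We know of no earlier sharp comparison of their *exponents* for individual codes. The difficulty is that $E_{\rm ent}$ is unknown and may be far smaller than the sphere-packing exponent, so that $E$ must be compared with it without computing either.

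## II. Thermodynamic formalism

Logarithms are in base 2, except for $\ln$. We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence, between laws or between Bernoulli parameters. For a sequence of codes, let
$$E_j=\liminf_N-\frac1N\log P_j(p),\qquad E_{\rm ent}=\lim_{s\downarrow0}\ \liminf_N-\frac1N\log\mathbb P_p[S\ge sN].$$
Then $E=E_1\le E_2\le\dots\le E_{\rm ent}$. Under the large deviation principle postulated in [7], $E_{\rm ent}$ is the limit of the rate function $L_0(s)$ as $s\downarrow0$. We do not assume such a principle. We call the entropic scheme *exact* at $p<p_c$ if $E(p)=E_{\rm ent}(p)$.

As in [7], we use a "temperature" $x$ conjugate to the entropy. Giving each erasure a weight $2^x$ changes the noise level into
$$\tilde p(x)=\frac{p2^x}{1-p+p2^x}.$$
Let $x_c$ be the solution of $\tilde p(x_c)=p_c$, so that $2^{x_c}=p_c(1-p)/[p(1-p_c)]$. For an integer $j\ge1$,
$$x_c>j\iff p<p_*^{(j)}:=\frac{p_c}{2^j-(2^j-1)p_c},$$
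and $p_*^{(1)}=p_*$.

Let $K(\xi)$ be the subcode supported in $\xi$, and $U(\xi)$ the union of the supports of its words. The words of $K(\xi)$ that vanish at $i$ form $K(\xi\setminus i)$, whence
$$S(\xi\setminus i)=S(\xi)-\mathbf 1\{i\in U(\xi)\}.\tag{4}$$

We also use the following consequence of the theorem of Tillich and Zémor [12]. For every binary linear code and every $p<\theta$,
$$P_1(p)\le\exp\left[-d\left(\sqrt{\ln(1/p)}-\sqrt{\ln(1/\theta)}\right)^2\right].\tag{5}$$
With linear distance, (5) gives $E>0$ for $p<p_c$. Moreover $1/2=P_1(\theta)\le|\mathcal C_N|\theta^d$, so the dimension tends to infinity. Erasing all the bits then shows that $E_j\le\log(1/p)$ for every $j$.

## III. Thinning method

Our method turns an error involving many codewords into a more probable error involving few. We draw $\xi$ from a biased measure, select a small subcode of $K(\xi)$, and cancel part of the erasures outside its support.

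Let $F\ge0$ be a nondecreasing function on $\{0,1,2,\dots\}$ with $F(0)=0$ and $Z=\mathbb E_pF(S)>0$. Define
$$\mathbb Q(\xi)=\frac{\mathbb P_p(\xi)\,F(S(\xi))}{Z},\qquad r(n)=1-\frac{F(n-1)}{F(n)}\quad\text{when }F(n)>0.\tag{6}$$
The bits are revealed in order. We denote by $\mathcal H_i$ the status, erased or not, of the bits before $i$, and set $a_i=\mathbb Q[i\in\xi\mid\mathcal H_i]$.

**Lemma 1.** *For the measure (6),*
$$\frac{a_i-p}{1-p}=\mathbb E_{\mathbb Q}\big[\mathbf 1\{i\in U\}\,r(S)\,\big|\,\mathcal H_i\big].$$

*Proof.* By (4), for every $\xi\ni i$,
$$\frac p{1-p}\,\mathbb Q(\xi\setminus i)=\mathbb Q(\xi)\big[1-\mathbf 1\{i\in U(\xi)\}\,r(S(\xi))\big],$$
both sides being zero if $F(S(\xi))=0$. Summing over the $\xi\ni i$ with a given history shows that the conditional expectation equals $a_i-\frac p{1-p}(1-a_i)$. ∎

The next lemma says that the tail of $S$ decays at rate at least $x$ as long as $\tilde p(x)$ is below the threshold. It adapts Fortuin's comparison between random-cluster and product measures [6] to a measure conditioned on a rare event.

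**Lemma 2.** *If $x>0$ and $\tilde p(x)\le\theta$, then for every integer $m\ge1$,*
$$\mathbb E_p\big[2^{x(S-m)}\mathbf 1\{S\ge m\}\big]\le2N\,P_m(p).$$

*Proof.* We may assume $P_m>0$. Take $F(n)=2^{x(n-m)}\mathbf 1\{n\ge m\}$, so that the left-hand side is $Z$ and $r(n)=1-2^{-x}+2^{-x}\mathbf 1\{n=m\}$. Since $U\subseteq\xi$, Lemma 1 gives
$$\frac{a_i-p}{1-p}\le(1-2^{-x})a_i+2^{-x}\,\mathbb Q[S=m\mid\mathcal H_i].$$
Solving for $a_i$ yields $a_i\le\tilde p(x)+\mathbb Q[S=m\mid\mathcal H_i]$.

Let $V_1,\dots,V_N$ be independent and uniform on $[0,1]$. Generate $\xi\sim\mathbb Q$ by erasing $i$ when $V_i\le a_i$, and let $\xi'=\{i:V_i\le\tilde p(x)\}$. The event $\xi\not\subseteq\xi'$ has probability at most $N\,\mathbb Q[S=m]$. The event $\xi\subseteq\xi'$ forces $S(\xi')\ge1$, and so has probability at most $P_1(\tilde p(x))\le1/2$. Hence $1/(2N)\le\mathbb Q[S=m]\le P_m/Z$. ∎

If $S\ge j$ almost surely under $\mathbb Q$, the usual change of measure gives $-\log P_j\le D(\mathbb Q\|\mathbb P_p)$. The following lemma gains a constant factor when only part of the bias of $\mathbb Q$ is needed to cause the error. Combining two noise levels is in the spirit of the straight-line bound [11], but here the intermediate level adapts to the history.

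**Lemma 3.** *Let $\xi\sim\mathbb Q$, and let $W$ be a random subset of $\xi$ with $S(W)\ge j$ almost surely. Suppose that, for some $\beta\in(0,1)$ and all $i$,*
$$\Pr[i\in W\mid\mathcal H_i]\le\beta\,\frac{a_i-p}{1-p}.\tag{7}$$
*Then $-\log P_j(p)\le\beta(2-\beta)\,D(\mathbb Q\|\mathbb P_p)$.*

*Proof.* Let $\gamma_i\in[0,1)$ be the right-hand side of (7), and set $\pi_i=(a_i-\gamma_i)/(1-\gamma_i)$. This is a function of $\mathcal H_i$, and $p\le\pi_i\le a_i$. On histories of $\mathbb Q$-probability zero, set $\pi_i=p$. We compare two laws on pairs $\xi'\subseteq\xi$.

Under the *reference law*, $i$ belongs to $\xi$ with probability $\pi_i$ given $\mathcal H_i$, and each $i\in\xi$ is kept in $\xi'$ independently with probability $p/\pi_i$. Given the status of all earlier bits in both sets, $i$ belongs to $\xi'$ with probability $p$. Thus $\xi'\sim\mathbb P_p$.

Under the *biased law*, $(\xi,W)$ is drawn as in the statement. The elements of $W$ are all kept in $\xi'$, and each other $i\in\xi$ is kept independently with probability $p/\pi_i$. Thus $S(\xi')\ge j$ almost surely.

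It follows that $-\log P_j$ is at most the divergence of the biased law from the reference law. We apply the chain rule, and then convexity of the divergence to the mixture over $W$:
$$-\log P_j\le\sum_i\mathbb E\Big[D(a_i\|\pi_i)+\mathbf 1\{i\in W\}\log\frac{\pi_i}p\Big]\le\sum_i\mathbb E\Big[D(a_i\|\pi_i)+\gamma_i\log\frac{\pi_i}p\Big].$$
The second inequality uses (7) and $\pi_i\ge p$. Since $D(\mathbb Q\|\mathbb P_p)=\sum_i\mathbb E\,D(a_i\|p)$, it suffices to bound each of the last brackets by $\beta(2-\beta)D(a_i\|p)$.

Write $a=a_i$. If $a=1$, the bracket equals $\beta D(1\|p)$, which is enough. Otherwise let $v=(a-p)/(1-p)$ and, for $0\le\gamma\le v$,
$$\pi(\gamma)=\frac{a-\gamma}{1-\gamma},\qquad h(\gamma)=D(a\|\pi(\gamma))+\gamma\log\frac{\pi(\gamma)}p.$$
The bracket is $h(\beta v)$. We have $h(0)=0$, and $h(v)=D(a\|p)$ because $\pi(v)=p$.

The derivative of $D(a\|\pi)+\gamma\log\pi$ with respect to $\pi$ vanishes at $\pi(\gamma)$, so $h'(\gamma)=\log(\pi(\gamma)/p)$. This function vanishes at $v$. It is concave, since $(\ln\pi)''=(1-\gamma)^{-2}-(a-\gamma)^{-2}<0$. With $t=1-\beta$, we therefore have $h'(v-tu)\ge t\,h'(v-u)$ for $0\le u\le v$, and
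$$h(v)-h(\beta v)=t\int_0^vh'(v-tu)\,du\ge t^2h(v).$$
Hence $h(\beta v)\le(1-t^2)h(v)=\beta(2-\beta)D(a\|p)$. ∎

## IV. Linear codes

We first discuss the low-noise regime. The main inequality holds at finite length, for all list sizes, and with no assumption on the distance.

**Theorem 1.** *Let $1\le j<m$ be integers, and let $x,\beta$ satisfy*
$$j<x\le m,\qquad\frac{1-2^{-j}}{1-2^{-x}}<\beta<1.$$
*There is a constant $A=A(j,m,x,\beta)$ such that every nonzero binary linear code of length $N\ge2$ satisfies*
$$P_j(p)\ge N^{-A}\,P_m(p)^{\beta(2-\beta)}\qquad\text{whenever }\tilde p(x)\le\theta.$$

*Proof.* We may assume $P_m>0$. When $S(\xi)\ge m$, let $W$ be the support of a uniformly chosen $j$-dimensional subspace of $K(\xi)$. Then $W\subseteq\xi$ and $S(W)\ge j$.

In a space of dimension $n$, a uniform $j$-dimensional subspace lies in a given hyperplane with probability $(2^{n-j}-1)/(2^n-1)$. As in Plotkin's averaging argument, this gives
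$$\Pr[i\in W\mid\xi]=\mathbf 1\{i\in U\}\,b(S),\qquad b(n)=\frac{1-2^{-j}}{1-2^{-n}}.$$
For $n\ge m$ we have $b(n)<\beta$. We can thus define $F(n)=0$ for $n<m$, $F(m)=1$, and
$$\frac{F(n-1)}{F(n)}=1-\frac{b(n)}\beta\qquad(n>m).$$
Then $b(n)\le\beta r(n)$ for all $n\ge m$. By Lemma 1, the measure (6) satisfies (7), and Lemma 3 gives
$$-\log P_j\le\beta(2-\beta)\,D(\mathbb Q\|\mathbb P_p).\tag{8}$$

It remains to bound the divergence. As $n\to\infty$, the ratio $F(n-1)/F(n)$ tends to $1-(1-2^{-j})/\beta$, which exceeds $2^{-x}$. There are therefore constants $\epsilon,C_0>0$, depending only on $j,m,x,\beta$, such that $F(n)^{1+\epsilon}\le C_0\,2^{x(n-m)}$ for $n\ge m$. Also $Z\ge P_m$. By Jensen's inequality and Lemma 2,
$$\begin{aligned}D(\mathbb Q\|\mathbb P_p)&=\mathbb E_{\mathbb Q}\log F(S)-\log Z\\&\le\frac1\epsilon\log\frac{\mathbb E_pF(S)^{1+\epsilon}}Z-\log Z\ \le\ \frac1\epsilon\log(2C_0N)-\log P_m.\end{aligned}$$
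Inserting this in (8) proves the theorem. ∎

**Corollary 1.** *Consider a sequence of binary linear codes with threshold $p_c$. If $p<p_*^{(j)}$, then for every $m>j$,*
$$E_j\le\beta(2-\beta)E_m,\qquad\beta=\frac{1-2^{-j}}{1-2^{-\min(m,x_c)}}<1.$$
*If the sequence has linear distance, then $E_j<E_{j+1}$ for $p<p_*^{(j)}$, and (2) holds.*

*Proof.* Any $x$ with $j<x<\min(m,x_c)$ satisfies $\tilde p(x)\le\theta$ for large $N$. Apply Theorem 1, and let $x$ and $\beta$ tend to their extreme values. With linear distance, $0<E_j<\infty$, which gives the strict inequality. For (2), take $j=1$ and $m\ge x_c$. Then $E_m\le E_{\rm ent}$ and $\beta=p_c(1-p)/[2(p_c-p)]$, so that $1-\beta$ is the fraction squared in (2). ∎

Theorem 1 is also informative when the error probability is not exponentially small. With $j=1$ and $m=2$, it combines with (5) to give $\mathbb P_p[S=1\mid S\ge1]\to1$ for all $p<p_*$, provided only that $d/\log N\to\infty$.

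Close to the threshold, the situation is reversed.

**Theorem 2.** *For a sequence of binary linear codes with linear distance and threshold $p_c$, the entropic scheme is exact whenever $0<p_c-p<\delta(1-p)$. That is, (3) holds.*

*Proof.* By (4) and the Margulis–Russo formula,
$$pP_j'(p)=\mathbb E_p\big[|U|\,\mathbf 1\{S=j\}\big]\ge d\,(P_j-P_{j+1}).\tag{9}$$
Choose $s_0,c>0$ so small that $p_ce^{4s_0/\delta}<1$ and $p_ce^{4s_0/\delta}-p<(1-c)\,\delta(1-p)$. Let $m=\lceil s_0N\rceil$ and $\theta'=\theta e^{4m/d}$. For large $N$ we have $p<\theta'<1$.

We first locate the threshold of $P_m$, in the manner of [10, 13]. If $P_m(\theta')<1/4$, then $P_1-P_m>1/4$ on $[\theta,\theta']$. Summing (9) over $j<m$ and integrating with respect to $\ln p$ would give $m-1\ge(d/4)\ln(\theta'/\theta)=m$. Hence $P_j(\theta')\ge1/4$ for all $j\le m$.

The mean $\mathbb E_p[\,|\xi|\mid S\ge j]$ is nondecreasing in $p$, since its derivative with respect to $\ln\frac p{1-p}$ is a variance. At $\theta'$ it is at most $\theta'N+\sqrt N$, by the Cauchy–Schwarz inequality. Differentiating $P_j$ directly, we obtain for $j\le m$
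$$\frac{pP_j'}{P_j}=\frac{\mathbb E_p[\,|\xi|\mid S\ge j]-pN}{1-p}\le\frac{(\theta'-p)N+\sqrt N}{1-p}\le(1-c)\,d,$$
when $N$ is large. Comparison with (9) gives $P_{j+1}\ge cP_j$. Thus $\mathbb P_p[S\ge sN]\ge c^{sN}P_1$ for $0<s\le s_0$, and $E_{\rm ent}\le E$. ∎

The bounds (2) and (3) would meet at $\delta=p_c/2$. Their compatibility recovers the known inequality $p_c\ge2\delta$ [13].

Table I compares $p_*$ with the cavity predictions for the two regular LDPC ensembles of [7], with check degree $k$ and bit degree $\ell$. The entropic solution of the cavity equations persists down to $p_{\rm 1rsb}$, and was conjectured to be exact on $[p_e,p_c]$. By Corollary 1, no binary linear codes with linear distance and these thresholds, regular or not, can extend the entropic range by more than $0.012$ and $0.027$ respectively.

| $(k,\ell)$ | $(4,3)$ | $(6,3)$ |
|---|---|---|
| $p_{\rm 1rsb}$ | 0.3253 | 0.2669 |
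| $p_*$ | 0.5949 | 0.3229 |
| $p_e$ | 0.6069 | 0.3492 |
| $p_c$ | 0.7460 | 0.4882 |

*Table I. The bound (1) and the thresholds predicted in [7].*

## V. Random linear codes and other examples

We now show that $p_*^{(j)}$ cannot be increased, and that the critical noise can lie anywhere in $[p_*,p_c)$. Part (a) below is the classical random coding calculation [3, 5]. We repeat it because we need a single code for all noise levels.

**Theorem 3.** *Let $p_c\in(0,1)$. Each of the following holds for some sequence of binary linear codes with linear distance and threshold $p_c$.*

*(a) $E_{\rm ent}=D(p_c\|p)$ for all $p<p_c$, and $E_j=E_{\rm ent}$ on $[p_*^{(j)},p_c)$ for every $j$.*

*(b) The entropic scheme is exact precisely on $[p_e,p_c)$, where $p_e\in[p_*,p_c)$ is prescribed arbitrarily.*

*(c) The noise levels at which the entropic scheme is exact do not form an interval.*

*Proof.* (a) Take $M=\lfloor p_cN\rfloor$ uniform parity checks. A set of size $n$ supports at most $2^{jn}$ linearly independent $j$-tuples, each of which lies in the code with probability $2^{-jM}$. By Markov's inequality, some code has the following property: for all $1\le j,n\le N$, the fraction of $n$-sets with $S\ge j$ is at most $2N^2\,2^{j(n-M)}$.

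Taking $j=1$ and $n=d$ gives $2N^2\binom Nd2^{d-M}\ge1$, so the distance is linear. For $0\le x\le j$ we also get $P_j\le2N^2\,\mathbb E_p2^{x(|\xi|-M)}$, that is,
$$E_j\ge xp_c-\log(1-p+p2^x).\tag{10}$$
The right-hand side is positive for small $x>0$ when $p<p_c$, and equals $D(p_c\|p)$ at $x=x_c$. Conversely, $S\ge|\xi|-M$ shows that $P_1\to1$ for $p>p_c$, and that $E_{\rm ent}\le D(p_c\|p)$ for $p<p_c$. This proves (a).

For the other parts, note that the entropy of a direct sum is the sum of the entropies. Each of $E$ and $E_{\rm ent}$ is therefore the minimum of its values for the two summands, weighted by their relative lengths.

(b) Take the direct sum of the code in (a) and a repetition code of relative length $\epsilon$. On $[p_*,p_c)$,
$$E_{\rm ent}=(1-\epsilon)D(p_c\|p),\qquad E=\min\{E_{\rm ent},\ \epsilon\log(1/p)\}.$$
As a function of $\log(1/p)$, the divergence is convex and vanishes at $\log(1/p_c)>0$. Hence $D(p_c\|p)/\log(1/p)$ is strictly decreasing in $p<p_c$. Choose $\epsilon$ so that the two terms of the minimum agree at $p_e$. Corollary 1 covers $p<p_*$.

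(c) Let $\mathcal C^{\rm I}$ be the code in (a) with threshold $\rho=p_c^B$, each of its bits being repeated $B$ times. At noise $p$ it behaves as the original code at noise $p^B$. Its threshold is thus $p_c$, and by (a) and Corollary 1 the scheme is exact for it precisely when $p\ge p_1:=(\rho/(2-\rho))^{1/B}$.

Let $p_2=(\rho/3)^{1/B}<p_1$. As $B\to\infty$, both $p_1$ and $p_2$ tend to $p_c$. By (10) with $x=1$, which is an equality at $p_1$,
$$\frac{E^{\rm I}(p_2)}{E^{\rm I}(p_1)}\ge\frac{\rho-\log(1+\rho/3)}{\rho-\log(1+\rho/(2-\rho))}\longrightarrow\frac{\ln2-1/3}{\ln2-1/2}>1.$$
Let $\mathcal C^{\rm II}$ be the code in (a) with a threshold $p'$ such that $p'/(2-p')<p_c<p'$. Near $p_c$ the scheme is exact for it, with a positive continuous exponent, so $E^{\rm II}(p_2)/E^{\rm II}(p_1)\to1$.

For large $B$, we can thus choose the relative lengths in $\mathcal C^{\rm I}\oplus\mathcal C^{\rm II}$ so that the weighted exponents satisfy $E^{\rm I}<E^{\rm II}$ at $p_1$ and $E^{\rm II}<E^{\rm I}$ at $p_2$. The scheme is then exact for the sum at $p_2$ and at $p_1$. Just below $p_1$ it is not, since $E^{\rm I}<E^{\rm I}_{\rm ent}<E^{\rm II}$ there, the last inequality by continuity. ∎

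For the codes in (a), the bound (10) with $x=1$ reads $E_{\rm ent}-E\le D\big(p_c\,\|\,\frac{2p}{1+p}\big)$. This is $O((p_*-p)^2)$ as $p\uparrow p_*$, so the square in (2) is also optimal.

Linearity cannot be dropped from (2). For a nonlinear code, we transmit a uniform codeword and let $S$ be the logarithm of the number of codewords compatible with the output. All the definitions then carry over.

**Theorem 4.** *For any $0<p_0<p_c<1$, some sequence of binary codes with linear distance and threshold $p_c$ satisfies $0<E=E_{\rm ent}<\infty$ on $[p_0,p_c)$.*

*Proof.* We apply the random coding and sphere-packing arguments [5, 11] to words of low weight. Fix an integer $w$ with $p_0^2w>w^{p_c}$. Let $\Omega$ be the set of the $w^n$ words of length $N=nw$ that have a single 1 in each of $n$ blocks of length $w$.

Let $2^\Sigma$ be the number of words of $\Omega$ compatible with the output. Whichever word is sent, $\Sigma$ is a sum of $n$ independent copies of $\log\mu$, where $\mu=1$ with probability $1-p$ and $\mu=1+{\rm Bin}(w-1,p)$ otherwise. Set $\Lambda(x)=\log\mathbb E_p\mu^x$ and $\rho=\mathbb E_{p_c}\log\mu\le p_c\log w$. For $p_0\le p<p_c$, convexity of $\Lambda$ gives
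$$\Lambda'(0)<\rho<\log(p_0^2w)\le\Lambda(1)\le\Lambda'(1).$$
Hence $I=\sup_x[x\rho-\Lambda(x)]$ is positive and is attained at some $x\in(0,1)$.

Draw $2T$ independent uniform words of $\Omega$, with $T=\lceil w^n2^{-n\rho}\rceil$. The mean of $P_1$ is at most $\mathbb E\min(1,4\cdot2^{\Sigma-n\rho})\le4\cdot2^{-nI}$. By Markov's inequality for each value of $|\xi|$, with probability at least $1/2$ the code has $P_1$ at most $2(N+1)$ times its mean, for all $p$ at once.

Since $\rho>0$, for small $\eta$ the expected fraction of words within distance $\eta N$ of another tends to zero. Deleting $T$ words, including these, gives linear distance and at most doubles $P_1$. For the resulting code, $E\ge I/w$.

Conversely, let $\mathbb P_\Omega$ be the law of the output when the input is uniform on $\Omega$. Every output $y$ satisfies $\mathbb P(y)\le2^{S-\Sigma+n\rho}\,\mathbb P_\Omega(y)$, and $\Sigma$ has the same law under both measures. For $\epsilon>0$ it follows that
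$$\mathbb P[S\ge\epsilon n]\ge(1-2^{-\epsilon n})\,\mathbb P[\Sigma\ge n(\rho+2\epsilon)].$$
For $p>p_c$ and small $\epsilon$ the right-hand side tends to 1, so the threshold is $p_c$. For $p_0\le p<p_c$, Cramér's theorem and $\epsilon\downarrow0$ give $E_{\rm ent}\le I/w$. ∎

## VI. Discussion

We have shown that an entropic and an energetic regime exist for every sequence of binary linear codes with linear distance and threshold in $(0,1)$. At a given threshold, random linear codes have the widest entropic range. The statements hold code by code, and so apply to the typical codes of an ensemble rather than to ensemble averages. They do not evaluate $E_{\rm ent}$, and we make no claim about the cavity formula for it.

The second threshold of [7], below which a typical random linear code has $E=-\delta\log p$, has no such universal counterpart. Ashikhmin, Barg and Vlăduţ [1] constructed binary linear codes with at least $2^{aN}$ words of minimum weight, for some $a>0$. Any two of these words cover at least $3d/2$ positions. Keeping $n=\lfloor\min(2^{aN},p^{-d/2})\rfloor$ of them, the Bonferroni inequality gives $P_1\ge np^d/2$. For these codes $E<-\delta\log p$ at every noise level.

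Two quantitative questions remain open. We do not know the best constant in front of the square in (2). Nor do we know how narrow the entropic window next to $p_c$ can be when $\delta$ is small: its width is at least of order $\delta$ by Theorem 2, and can be of order $\sqrt\delta$ by the construction in Theorem 3(b). It would also be interesting to find an analogue of (1) for the binary symmetric channel, where the identity (4) is no longer available.
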